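# Memory Limits of Spatio-Temporal Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to reconstruct a spatio-temporal Gaussian process (GP) online. For a separable kernel with rational time spectrum of order $2r$, sampled on time-varying subsets of $M$ fixed locations, Todescato, Carron, Carli, Pillonetto and Schenato showed that a Kalman filter with $n=rM$ states is exact. That filter also carries an $n\times n$ covariance matrix, which can be avoided if the process is static or if all locations are sampled together. We prove that in general it cannot. For every such kernel with an invertible and irreducible spatial matrix, an exact filter with continuous updates must store $n(n+3)/2$ real numbers, exactly the size of the Kalman mean and covariance. We then allow the mean square error to exceed the optimum by a constant factor. For short-range spatial kernels with condition number of order $\kappa$ and an exponential time kernel with correlation time $\theta$, the worst-case memory on a line is $M\min\{M,\theta,\sqrt\kappa\}$ bits, up to logarithmic factors. On a plane, for large $\theta$, it is $M\min\{M,\kappa\}$. The lower bounds apply to arbitrary nonlinear filters with unlimited computing time.

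## 1 Introduction

GP regression is a standard tool for reconstructing a field from scattered measurements. When the field evolves and data keep arriving, batch formulas soon become impractical. Two common remedies are to retain only a buffer of recent data [1] and to convert the GP into a state-space model [2]. Along the second line, Todescato et al. [3] considered separable kernels sampled at non-uniform instants on time-varying subsets of $M$ fixed locations. Their *Kalman representer theorem* shows that a filter with $rM$ states gives the minimum variance estimate over the whole spatial domain.

Updating those states requires their error covariance, so the memory is quadratic in $M$. Later methods reduce this cost through inducing points [4, 5] or low-rank covariances [6]. There is reason to hope that it can be removed without loss. For a static field, the number and the sum of the readings at each location are sufficient, which makes $2M$ numbers. If all locations are always sampled together, diagonalizing the spatial kernel splits the filter into $M$ filters of order $r$ [7].

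Existing lower bounds do not settle the question. Those of [8] count inducing variables within one variational scheme. The quadratic memory bounds for streaming linear regression [9, 10, 11] rely on a fresh dense regressor in every sample, whereas here every sample is one of $M$ known point evaluations of a field with a known prior. We know of no earlier superlinear bound in this setting. Our contributions are the following:

- We show that the filter of [3] is *exactly minimal*. For every invertible, irreducible spatial matrix and every rational time spectrum, not one of its $rM(rM+3)/2$ real numbers can be saved.
- On a line, we construct banded kernels for which any constant-factor approximation needs order $M\min\{M,\theta,\sqrt\kappa\}$ bits. This holds with uniform sampling instants and $r=1$.
- On a plane, we raise the dependence on the conditioning from $\sqrt\kappa$ to $\kappa$, up to logarithms.
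- We match both approximate bounds up to logarithms. The three regimes correspond to storing the full covariance, a buffer of recent sampling sets, and a spatially localized covariance.

Section 2 reviews Kalman regression, and Section 3 defines the filters under study. Sections 4 and 5 give the lower bounds for exact and approximate regression. Section 6 gives the matching upper bounds and Section 7 concludes. Proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Kalman regression

Let $f$ be a zero-mean GP with covariance $K_{\rm s}(x,x')h(t-t')$. Fix locations $\mathcal I=\{x_1,\dots,x_M\}$, and put $K=[K_{\rm s}(x_i,x_j)]$ and $\mathbf f(t)=[f(x_i,t)]_{i=1}^M$. At instants $0=t_0<t_1<t_2<\cdots$, for $k\ge1$, we receive
$$y_i(k)=f(x_i,t_k)+v_i(k),\qquad x_i\in\mathcal M(k)\subseteq\mathcal I,$$
with independent $\mathcal N(0,\sigma^2)$ noises, $\sigma>0$. The instants and the possibly empty sets $\mathcal M(k)$ form the *schedule*. It is revealed online and does not depend on the data.

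Suppose that $h$ has spectrum $W(\mathbf i\omega)W(-\mathbf i\omega)$, where $W(z)=H(zI-F)^{-1}G$ and $F\in\mathbb R^{r\times r}$ is stable. Let $n=rM$ and
$$A=I\otimes F,\qquad Q=K\otimes GG^T,\qquad c_i=e_i\otimes H^T .$$
Then $f(x_i,t)=c_i^T\mathbf s(t)$ for a stationary Gauss–Markov process $\mathbf s(t)\in\mathbb R^n$ with drift $A$, diffusion matrix $Q$ and covariance $\Sigma_0$. This is the model of [3] in different coordinates.

Between measurements, the conditional mean and covariance obey $\dot{\hat{\mathbf s}}=A\hat{\mathbf s}$ and $\dot\Sigma=A\Sigma+\Sigma A^T+Q$. A reading $y$ at $x_i$ gives
$$L=\frac{\Sigma c_i}{c_i^T\Sigma c_i+\sigma^2},\qquad \hat{\mathbf s}^+=(I-Lc_i^T)\hat{\mathbf s}+Ly,\qquad \Sigma^+=(I-Lc_i^T)\Sigma. \tag{1}$$
We write $\hat{\mathbf f}$ and $\Sigma^{\mathbf f}$ for the resulting estimate of $\mathbf f$ and its error covariance.

### 2.2 Symplectic form of the covariance recursion

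Equip $\mathbb R^{2n}$ with the form $\Omega((u,v),(u',v'))=u^Tv'-v^Tu'$, and define $N_p\xi=\Omega(\xi,p)p$. The matrices $N_p$ span the Lie algebra $\mathfrak{sp}$ of the symplectic group, and $\mathfrak{sp}$ is simple.

A symplectic block matrix $g$ acts on symmetric matrices by $g\cdot\Sigma=(g_{11}\Sigma+g_{12})(g_{21}\Sigma+g_{22})^{-1}$, wherever the inverse exists. The Kalman covariance recursion is such an action (see, e.g., [12]). Waiting for a time $\tau$ applies $e^{\tau Z}$, and measuring at $x_i$ applies $T_i$, where
$$Z=\begin{bmatrix}A&Q\\0&-A^T\end{bmatrix},\qquad T_i=I+\sigma^{-2}N_{p_i},\qquad p_i=(0,c_i).$$

## 3 Problem Formulation

We charge a filter only for what it carries from one sampling instant to the next.

**Definition 1 (Recursive filter).** A filter consists of a fixed initial memory $z_0$ and measurable maps
$$(z_{k-1},\,t_{k-1},\,t_k,\,\mathcal M(k),\,\mathbf y(k))\ \longmapsto\ \big(z_k,\ \{\tilde{\mathbf f}(t)\}_{t\ge t_k}\big).$$
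The maps may depend arbitrarily on $k$, on the kernel and on $\sigma$. The filter uses $B$ bits if $z_k\in\{0,1\}^B$. A randomized filter also has free access to an independent random seed.

For exact regression we use the following hypothesis.

**Assumption 2 (Non-degenerate kernel).** The matrix $K$ is invertible and irreducible, i.e., the graph of its nonzero entries is connected. The function $W(z)W(-z)$ has degree exactly $2r$.

The second condition only says that $r$ is minimal. For approximate regression we work with the simplest dynamics.

**Assumption 3 (Short-range kernel on a lattice).** The locations are distinct points of $\mathbb Z^d$, the instants are $t_k=k$, and $h(\tau)=e^{-|\tau|/\theta}$ with $\theta\ge1$. For a fixed $\alpha\in(0,1]$,
$$K\succeq\kappa^{-1}I,\qquad |K_{ij}|\le e^{-\alpha|x_i-x_j|}.$$

In particular, $K$ has condition number $O(\kappa)$. Any such matrix extends to a continuous kernel on $\mathbb R^d$ by interpolation with bump functions.

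**Definition 4 ($\rho$-optimality).** A filter is $\rho$-optimal if $\mathbb E|\tilde{\mathbf f}(k)-\mathbf f(k)|^2\le\rho\operatorname{tr}\Sigma^{\mathbf f}(k)$ for every schedule and every $k$.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend at most on $d$ and $\alpha$.

## 4 Exact Regression on $\mathcal I$

The pair $(\hat{\mathbf s},\Sigma)$ has $n_*=n(n+3)/2$ entries. Although the prior has a Kronecker structure, the next result shows that no relation among these entries survives asynchronous sampling.

**Proposition 5 (Minimality of Kalman regression).** *Under Assumption 2 there is a finite sequence of locations $x_{i_1},\dots,x_{i_N}$ for which the following hold.*

(a) *Let $\mathcal M(k)=\{x_{i_k}\}$. As the gaps $t_k-t_{k-1}$ and the readings range over any nonempty open set, the final pairs $(\hat{\mathbf s},\Sigma)$ cover a ball of $\mathbb R^{n_*}$. The same is true of every longer sequence containing this one as a consecutive block.*

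(b) *A deterministic filter with memory in $\mathbb R^p$, whose memory updates are continuous and which returns $\hat{\mathbf f}$ on every record, has $p\ge n_*$.*

(c) *Suppose a deterministic filter returns $\hat{\mathbf f}(t)$, $t\le3$, to within $\delta$ on all records with at most $N+1$ instants and readings in $[-1,1]$. Then it uses at least $n_*\log_2(1/\delta)-C$ bits, where $C$ depends only on the model.*

The filter of [3] attains (b). Rounding its entries to a precision proportional to $\delta$ attains (c) up to the additive constant. By the last sentence of (a), the situation is typical: it eventually arises, almost surely, when the locations report according to independent Poisson clocks.

**Remark 6 (Adaptive locations).** Section 7 of [3] proposes a suboptimal scheme of bounded size for a changing set of locations. For Gaussian or exponential spatial kernels, Assumption 2 holds on every finite set of distinct points. By (b), no continuous scheme of bounded size can be exact, whatever it chooses to store.

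## 5 Approximate Regression on $\mathcal I$

Proposition 5 concerns high precision. We now show that even crude estimates can require quadratic memory. Below, $c>0$ is a sufficiently small absolute constant, and filters may be randomized.

**Proposition 7 (Lower bound on a line).** *Let $\kappa\ge1/c$ and $\sigma^2\le1/(\kappa\theta)$, and let $m$ be an integer with $3\le m\le\min\{M/8,\theta\}$. There is a banded kernel on $\{1,\dots,M\}$, satisfying Assumption 3, for which every $\rho$-optimal filter with at most $Mm/128$ bits has*
$$\rho\ \ge\ c\,\min\{\theta/m,\ \kappa/m^2\}.$$

For instance, take $\theta=M^2$ and $\kappa=M^3$. A filter with a small constant times $M^2$ bits then loses a factor of order $M$.

The idea is to place two sensors with different couplings at each site. Choosing which of the two reports amounts to choosing a sign, much as the input of a span program chooses among fixed vectors [13]. A large disturbance masks the individual readings but cancels in one sum of them. The pattern of missing data thus acts as a dense regressor, and the evolution of the field renews the mask at every step.

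On a plane, a common value can be relayed to $m$ sites at a noise cost that is polylogarithmic rather than linear in $m$. Together with a multiscale schedule, this gives a stronger bound.

**Proposition 8 (Lower bound on a plane).** *Let $\kappa\ge1/c$, $\log\theta\ge c^{-1}\log^2\kappa$, $\sigma^2\le1/(\kappa\theta)$ and $4\le m\le\min\{\kappa,\ cM/\log^2\kappa\}$. There is a kernel of bounded range on $M$ points of $\mathbb Z^2$, satisfying Assumption 3, for which every $\rho$-optimal filter with at most $cMm/\log^2\kappa$ bits has*
$$\rho\ \ge\ \frac{c\,\kappa}{m\log^6\kappa}.$$

## 6 Memory Complexity

Both lower bounds are essentially attained.

**Proposition 9 (Upper bound).** *Let Assumption 3 hold, let $0<\eta\le1$, and put $\Lambda=\log\big(2M\kappa\theta(1+\sigma^{-1})/\eta\big)$. There is a deterministic filter with*
$$O\big(M\Lambda\,\min\{M,\ \theta,\ (\sqrt\kappa\,\Lambda)^d\}\big)$$
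*bits whose error $\mathbf e(k)=\tilde{\mathbf f}(k)-\mathbf f(k)$ satisfies $\mathbb E[\mathbf e(k)\mathbf e(k)^T]\preceq(1+\eta)\Sigma^{\mathbf f}(k)$ for every schedule and every $k$.*

By the representer theorem of [3], the factor $1+\eta$ carries over to every spatial prediction point. The third term comes from the exponential decay of the posterior covariance at scale $\sqrt\kappa$. We prove this decay by the conjugation method of Combes and Thomas [14]. Spatial decay of the stabilizing Kalman covariance is shown in [15] for weakly coupled subsystems; here it is needed uniformly over schedules.

Taking $m$ as large as Propositions 7 and 8 allow for a given $\rho$, we obtain the following.

**Corollary 10 (Worst-case memory).** *Fix $\rho>1$ and let $\sigma^2=1/(\kappa\theta)$. In the worst case over Assumption 3, the number of bits needed for $\rho$-optimality is*
$$M\min\{M,\ \theta,\ \kappa^{d/2}\}$$
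*up to powers of $\log(M\kappa\theta)$, in each of these cases:*

- *$d=1$, and the minimum exceeds a constant depending on $\rho$;*
- *$d=2$, $\log\theta\ge c^{-1}\log^2\kappa$, and both $\kappa$ and $M/\log^2\kappa$ exceed such a constant.*

**Example 11.** Consider a Gaussian or Matérn spatial kernel of fixed length scale on $\mathbb Z^d$, with an exponential time kernel. After normalization, it satisfies Assumption 3 with $\kappa$ independent of $M$. Nearly linear memory therefore gives a $(1+\eta)$-optimal filter, while exact asynchronous filtering needs $M(M+3)/2$ real numbers.

## 7 Conclusions & Future Works

The covariance matrix in Kalman regression is unavoidable once a dynamic field is sampled asynchronously. For exact estimation, all of it is needed, for every non-degenerate kernel. For approximate estimation, we determined the worst-case memory on a line and, for slowly varying fields, on a plane.

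The hard kernels of Section 5 are specially constructed and are observed with low noise. The filter of Proposition 9 is economical in memory, but we make no claim about its running time. The planar case with moderate $\theta$, dimensions $d\ge3$, and the sharp dependence on $\sigma$ remain open.

## References

[1] Y. Xu, J. Choi, S. Oh, "Mobile sensor network navigation using Gaussian processes with truncated observations," *IEEE Trans. Robotics*, 2011.

[2] S. Särkkä, A. Solin, J. Hartikainen, "Spatiotemporal learning via infinite-dimensional Bayesian filtering and smoothing," *IEEE Signal Process. Mag.*, 2013.

[3] M. Todescato, A. Carron, R. Carli, G. Pillonetto, L. Schenato, "Efficient spatio-temporal Gaussian regression via Kalman filtering," arXiv:1705.01485.

[4] W. Tebbutt, A. Solin, R. Turner, "Combining pseudo-point and state space approximations for sum-separable Gaussian processes," arXiv:2106.10210.

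[5] O. Hamelijnck, W. Wilkinson, N. Loppi, A. Solin, T. Damoulas, "Spatio-temporal variational Gaussian processes," arXiv:2111.01732.

[6] M. Pförtner, J. Wenger, J. Cockayne, P. Hennig, "Computation-aware Kalman filtering and smoothing," arXiv:2405.08971.

[7] W. Bruinsma et al., "Scalable exact inference in multi-output Gaussian processes," arXiv:1911.06287.

[8] D. Burt, C. Rasmussen, M. van der Wilk, "Convergence of sparse variational inference in Gaussian processes regression," arXiv:2008.00323.

[9] Y. Dagan, G. Kur, O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498.

[10] V. Sharan, A. Sidford, G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544.

[11] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[12] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 1993.

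[13] M. Karchmer, A. Wigderson, "On span programs," *Structure in Complexity Theory*, 1993.

[14] J.-M. Combes, L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, 1973.

[15] X. Cheng, D. Sanz-Alonso, N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927.

[16] B. Jakubczyk, E. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, 1990.

[17] P. Deligne, "La conjecture de Weil. I," *Publ. Math. IHÉS*, 1974.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] R. Lyons, Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

## A Proofs of Propositions

### A.1 Proof of Proposition 5

We combine a discrete-time accessibility argument in the spirit of [16] with the classical generation of $\mathfrak{sp}$ by transvections (cf. [17, §5]). Both are proved here in the form we need.

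*Step 1: a spanning family.* Put $p_i(\tau)=e^{\tau Z}p_i$. Since $Z$ is block triangular,
$$\Omega(p_i(\tau),p_j)=K_{ij}\,\chi(\tau),\qquad \chi(\tau)=\int_0^\tau He^{F(\tau-s)}GG^Te^{-F^Ts}H^T\,ds. \tag{2}$$
The Laplace transform of $\chi$ is $-W(z)W(-z)$. Hence $\chi$ is analytic and not identically zero. As $K$ is invertible, the impulse response $K\chi$ has McMillan degree $2n$. By (2), it is realized on the $Z$-invariant span of the vectors $p_i(\tau)$. These vectors therefore span $\mathbb R^{2n}$.

*Step 2: the Lie algebra.* Let $\mathcal S$ be the set of finite products of matrices $T_ie^{\tau Z}$ with $\tau>0$, including the empty product. Define
$$\mathfrak g=\operatorname{span}\{g^{-1}Zg:g\in\mathcal S\},\qquad \mathfrak n=\{Y\in\mathfrak{sp}:[Y,\mathfrak g]\subseteq\mathfrak g\}.$$
We claim that $\mathfrak g=\mathfrak{sp}$.

For $g\in\mathcal S$ we have $g^{-1}\mathfrak gg\subseteq\mathfrak g$, with equality by dimension. Thus $\mathfrak g$ is invariant under conjugation by the group generated by $\mathcal S$. This group contains every $e^{\tau Z}$ and every $T_i$, hence also
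$$e^{\tau Z}T_i^ke^{-\tau Z}=I+k\sigma^{-2}N_{p_i(\tau)},\qquad k\in\mathbb Z.$$
Conjugation by this matrix is polynomial in $k$. Its linear coefficient shows that $N_{p_i(\tau)}$ belongs to the Lie algebra $\mathfrak n$.

Consider the closed cone $\mathcal P=\{p:N_p\in\mathfrak n\}$. The identity
$$[N_p,N_{p'}]=\Omega(p',p)\,(N_{p+p'}-N_p-N_{p'})$$
shows that $\operatorname{span}\{p,p'\}\subseteq\mathcal P$ whenever $p,p'\in\mathcal P$ and $\Omega(p,p')\ne0$.

Let $V$ be a maximal subspace of $\mathcal P$ containing $p_1$. Suppose that $p\in\mathcal P$ is not $\Omega$-orthogonal to $V$. Then $v+\mathbb Rp\subseteq\mathcal P$ for a dense set of $v\in V$, hence for all $v\in V$, and maximality gives $p\in V$.

Consequently, if $p_j\in V$ and $K_{ij}\ne0$, then (2) gives $p_i(\tau)\in V$ for a dense set of $\tau$, hence for all $\tau$. By irreducibility this holds for every $i$, and Step 1 gives $V=\mathbb R^{2n}$. Thus $\mathfrak n=\mathfrak{sp}$, so $\mathfrak g$ is a nonzero ideal. Simplicity proves the claim.

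*Step 3: proof of (a).* For gaps $\tau_k=t_k-t_{k-1}$, let $g_k=T_{i_k}e^{\tau_kZ}\cdots T_{i_1}e^{\tau_1Z}$ and $g_0=I$. Then
$$g_N^{-1}\,\partial g_N/\partial\tau_k=g_{k-1}^{-1}Zg_{k-1}.$$
Suppose these matrices do not span $\mathfrak g=g_N^{-1}\mathfrak gg_N$. Then $(gg_N)^{-1}Z(gg_N)$ lies outside their span for some $g\in\mathcal S$. Appending the factors of $g$, and one further factor, enlarges the span. After finitely many extensions, $\tau\mapsto g_N$ is a submersion into the symplectic group at some point. This persists if more factors are added on either side.

The map $g\mapsto g\cdot\Sigma_0$ is a submersion on its open domain, because left multiplication by $\left[\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right]$ adds any symmetric matrix $S$. So $\tau\mapsto\Sigma=g_N\cdot\Sigma_0$ is a submersion at some point. Every reachable covariance is $\preceq\Sigma_0$, and this one is interior to the reachable set, so $\Sigma_0-\Sigma\succ0$ there.

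For fixed $\tau$, the mean $\hat{\mathbf s}$ is a linear function of the readings, with covariance $\Sigma_0-\Sigma$. That linear function is therefore onto. Since $\Sigma$ does not depend on the readings, the Jacobian of $(\tau,y)\mapsto(\hat{\mathbf s},\Sigma)$ has rank $n_*$ at some point. By analyticity it has rank $n_*$ on a dense open set, which proves (a).

*Step 4: the next output determines $(\hat{\mathbf s},\Sigma)$.* Suppose one more reading $y$ is taken at $x_i$ after a gap $\tau\in(0,1)$. The pair $(F,H)$ is observable, so finitely many forecasts, with lead times below $1$, determine $\hat{\mathbf s}^+$ linearly.

By (1), the outcomes for $y=0$ and $y=1$ determine $L$ and $(I-Lc_i^T)e^{A\tau}\hat{\mathbf s}$. Since $c_i^TL<1$, they determine $\hat{\mathbf s}$. They also determine
$$\frac{\sigma^2L}{1-c_i^TL}=\Big(e^{A\tau}\Sigma e^{A^T\tau}+\int_0^\tau e^{As}Qe^{A^Ts}ds\Big)c_i,$$
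and thus $\Sigma e^{A^T\tau}c_i$. Finitely many of the vectors $e^{A^T\tau}c_i$ span $\mathbb R^n$. Hence $(\hat{\mathbf s},\Sigma)$ is a smooth function of finitely many exact outputs, taken on finitely many fixed continuations of the record.

*Step 5: proof of (b) and (c).* Choose a point of rank $n_*$ with $\sum_k\tau_k<1$ and all $|y_k|<1$. By stationarity, $\tau_1$ does not affect $(\hat{\mathbf s},\Sigma)$, so we adjust it to keep $t_N=1$. The implicit function theorem gives a closed ball $\mathcal B\subset\mathbb R^{n_*}$ and a continuous choice of a record producing each of its points. On a fixed continuation, the output of a filter depends on this record only through $z_N$.

In case (b), Step 4 makes $z_N$ a continuous injection of $\mathcal B$ into $\mathbb R^p$. Invariance of domain gives $p\ge n_*$.

In case (c), points with the same $z_N$ have exact outputs within $2\delta$ of each other. By Step 4 and compactness, they lie within $C'\delta$ of each other. Thus $2^B$ sets of diameter at most $C'\delta$ cover $\mathcal B$, and comparing volumes finishes the proof. ∎

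### A.2 Tools for Propositions 7 and 8

A *latent* is a zero-mean Gaussian process with covariance $a^{|t-t'|}$, where $a=e^{-1/\theta}$. Distinct latents are independent. The field at a location, called a *sensor*, will be a linear combination of shared latents plus a *private term* $\varepsilon e$, where the latent $e$ is used nowhere else.

In both constructions the spatial covariance is $\succeq\varepsilon^2I$, with bounded entries and bounded range. Multiplying it by a small absolute constant $c_0$, and taking $\varepsilon^2=1/(c_0\kappa)\le1$, gives Assumption 3 with $\alpha=1$. We work before this rescaling, so the noise variance is at most
$$\mu:=\varepsilon^2/\theta .$$

**Weights.** The unit increments of a latent have spectral density
$$\frac{(1-a^2)|1-e^{\mathbf i\omega}|^2}{|1-ae^{\mathbf i\omega}|^2}\le4\,\frac{1-a}{1+a}\le\frac2\theta .$$
Consider a linear combination of noise samples and of unit increments of private terms. Call the sum of its squared coefficients its *weight*. Its variance is at most $2\mu$ times its weight.

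**Energy.** A *shift* adds a deterministic path $\varphi$ to each latent on $\{1,\dots,N\}$. Its *energy* is its squared norm in whitened coordinates. For $N\le3\theta$, each latent contributes
$$\varphi(1)^2+\sum_t\frac{(\varphi(t+1)-a\varphi(t))^2}{1-a^2}\ \lesssim\ \varphi(1)^2+\theta\sum_t(\varphi(t+1)-\varphi(t))^2. \tag{3}$$
This follows from $(1-a^2)^{-1}\le2\theta$, $1-a\le1/\theta$ and $\varphi(t)^2\le2\varphi(1)^2+2N\sum_s(\varphi(s+1)-\varphi(s))^2$.

**Registers.** A *register* $p$ is a pair of sensors
$$\mathsf A_p=\zeta_p+\varepsilon e_p,\qquad \mathsf B_p=\zeta_p+\varepsilon e'_p,$$
with *content* $D_p=\mathsf A_p-\mathsf B_p$. To *read* $p$ over $[t',t'']$ is to sample $\mathsf B_p$ at $t'$ and $\mathsf A_p$ at $t''$. Writing $\Delta$ for increments over this interval,
$$\mathsf A_p(t'')-\mathsf B_p(t')=D_p(t'')+\Delta\zeta_p+\varepsilon\Delta e_p'. \tag{4}$$
We shift a content by shifting $e_p$. The two samples of a read are unchanged if the shift of $\zeta_p$ is zero at $t'$ and is opposite to that of $D_p$ at $t''$.

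**Sign matrices.** Let $\mathcal G_m=\{X\in\{\pm1\}^{m\times m}:\|X\|\le C_0\sqrt m\}$. For a suitable absolute $C_0$, this set contains at least half of all sign matrices [18, Theorem 4.4.5].

**Lemma 12 (Hidden matrix).** *Consider a block of sensors with $m\ge3$ designated targets, a horizon $N$ and a fixed final set $\mathcal M(N)$. Suppose that each $X\in\mathcal G_m$ is assigned a schedule before time $N$ and a shift, linear in $g\in\mathbb R^m$, such that:*

1. *the shift changes no sample taken before time $N$;*
2. *its effect on the samples at time $N$ does not depend on $X$;*
3. *it changes the targets at time $N$ by $Xg/\sqrt m$;*
4. *its energy is at most $E|g|^2$.*

*Take $J$ independent blocks with independent uniform $X$, and possibly further independent sensors with a fixed schedule. Every filter with at most $Jm^2/8$ bits has total mean square error at least $Jm/(4E)$ at time $N$.*

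*Proof.* Let $X$ now denote the block diagonal matrix formed by the $J$ choices. In whitened coordinates the latents form a vector $\xi\sim\mathcal N(0,I)$. The shift is $S_Xg$, with $g\in\mathbb R^{Jm}$ and $\|S_X\|^2\le E$. Put $\lambda=1/(2E)$. Given $X$, realize
$$\xi=\xi^0+S_Xg,\qquad g\sim\mathcal N(0,\lambda I),\qquad \xi^0\sim\mathcal N(0,I-\lambda S_XS_X^T),$$
with $g$ and $\xi^0$ independent.

Let $V$ consist of $\xi^0$, all measurement noises, the random seed and the memory $z_{N-1}$. By condition 1, $g$ is independent of $(X,V)$. By condition 2, the output at time $N$ is a function of $(V,g)$. With $\bar X=\mathbb E[X\mid V]$, condition 3 shows that the error is at least
$$\frac1m\,\mathbb E|(X-\bar X)g|^2=\frac\lambda m\big(Jm^2-\mathbb E\|\bar X\|_F^2\big). \tag{5}$$

The matrix $\lambda S_XS_X^T$ has at most $Jm$ nonzero eigenvalues $\lambda_i$, each at most $1/2$. Bounding mutual information by the relative entropy to $\mathcal N(0,I)$ gives, in nats,
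$$I(X;\xi^0)\le\tfrac12\,\mathbb E\sum_i\big(-\lambda_i-\ln(1-\lambda_i)\big)\le Jm/10 .$$
Hence $I(X;V)\le Jm/10+(Jm^2/8)\ln2$.

The entropy of $X$ is at least $J(m^2-1)\ln2$, and a sign with mean $x$ has entropy at most $\ln2-x^2/2$. Subadditivity of conditional entropy therefore gives, for $m\ge3$,
$$\mathbb E\|\bar X\|_F^2\le2J\ln2+2I(X;V)\le J(1.39+0.2m+0.174m^2)\le Jm^2/2 .$$
Substituting in (5) proves the lemma. ∎

In both applications we use as many blocks as fit in the $M$ locations. Leftover sensors consist of a private term only and are sampled at time $N$. Any sensor sampled at time $N$ contributes at most $\mu$ to the optimal error.

### A.3 Proof of Proposition 7

*The block.* There are sites $j=1,\dots,2m$, each occupying four consecutive locations. Site $j$ holds a register $j$ and two sensors
$$\mathsf C_j^\pm=u_j-u_{j-1}+\beta_j^\pm\zeta_j+\varepsilon e_j^\pm .$$
Here $u_1,\dots,u_{2m-1}$ are latents and $u_0=u_{2m}=0$. For $j\le m$ we set $\beta_j^\pm=\pm m^{-1/2}$. For $j>m$ we set $\beta_j^+=-1$ and $\beta_j^-=0$.

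The covariance has bandwidth at most $7$ and entries of modulus at most $4$. There are $J=\lfloor M/(8m)\rfloor\ge M/(16m)$ blocks, so $Jm^2/8\ge Mm/128$.

*The schedule.* Let $b=[\,X/\sqrt m,\ -I\,]\in\mathbb R^{m\times2m}$. For $k=1,\dots,m$, read all registers over $[2k-1,2k]$. At both ends of this interval, sample at each site $j$ the sensor $\mathsf C_j^\pm$ whose coefficient is $b_{kj}$. At $N=2m+1$, sample everything except the targets $\mathsf A_{m+1},\dots,\mathsf A_{2m}$.

*The optimal error.* In round $k$, multiply the reads (4) by $b_{kj}$, subtract the increments of the selected sensors $\mathsf C_j^\pm$, and sum over $j$. The terms $\Delta\zeta_j$ cancel and the terms $\Delta u_j$ telescope. Since $\sum_jb_{kj}^2=2$, what remains is $\sum_jb_{kj}D_j(2k)$ plus an error of weight $O(m)$.

Replacing $D_j(2k)$ by $D_j(N)$ adds another error of weight $O(m)$. Every sensor in $\sum_jb_{kj}D_j(N)$ is sampled at time $N$, except $\mathsf A_{m+k}$, whose coefficient is $-1$. So each target can be estimated with error variance $O(m\mu)$. For every choice of the matrices $X$,
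$$\operatorname{tr}\Sigma^{\mathbf f}(N)\lesssim Jm^2\mu .$$

*The shift.* Put $w=(g,Xg/\sqrt m)$, so that $bw=0$ and $|w|\lesssim|g|$. Shift $D_j$ by $w_j$ at all times. At time $2k$, shift $\zeta_j$ by $-w_j$ and $u_j$ by $\sum_{i\le j}b_{ki}w_i$. The latter sum vanishes for $j=0$ and $j=2m$, as required. At odd times, leave $\zeta$ and $u$ unshifted.

The reads are unchanged. At time $2k$, the selected $\mathsf C_j^\pm$ moves by $b_{kj}w_j-b_{kj}w_j=0$. At time $N$, only the sensors $\mathsf A_j$ move, and they move by $w$. Thus conditions 1–3 of Lemma 12 hold.

For each $j$ we have $\sum_k(\sum_{i\le j}b_{ki}w_i)^2\le\|b\|^2|w|^2\lesssim|g|^2$. By (3), condition 4 holds with $E\lesssim\varepsilon^{-2}+\theta m$. The lemma now gives
$$\rho\ \gtrsim\ \frac{Jm/E}{Jm^2\mu}\ \gtrsim\ \frac1{m/\theta+m^2\varepsilon^2}\ \gtrsim\ \min\{\theta/m,\ \kappa/m^2\}. \qquad ∎$$

### A.4 Proof of Proposition 8

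Round $m$ down to a power of $4$. Let $q=\lceil\log_4\kappa\rceil$, $R=q\log_2m$ and $N=4^{R+3}$. Then $R\lesssim\log^2\kappa$. For small $c$, the hypotheses give $q\ge3$, $\theta\ge\kappa4^R\ge N$ and $M\ge16m(R+1)$. The indices $j,k$ range over $\{0,\dots,m-1\}$.

The schedule will broadcast the $k$-th input to all sites $j$, with signs $X_{jk}$. Each site adds up these contributions along a tree, reusing a small number of registers.

*A tree in time.* For $0\le l\le R$, a *node of level $l$* is a dyadic interval $\nu\subseteq\{0,\dots,m-1\}$ of length $2^{\lfloor l/q\rfloor}$, tagged with $l$. Its *parity* is that of its position among the nodes of its level, counted from $0$. For $l\ge1$, its *children* are the nodes of level $l-1$ that it contains. There are two children, of opposite parities, if $q\mid l$. Otherwise there is one child, of the same parity.

If $k$ has binary digits $k_0,k_1,\dots$, put
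$$\tau_k=\sum_ik_i\,4^{q(i+1)},\qquad \tau_\nu=\max_{k\in\nu}\tau_k .$$
A node of level $l$ has *window* $[\tau_\nu+4^l,\ \tau_\nu+2\cdot4^l]$ and *lifetime* $[\tau_\nu,\ \tau_\nu+4^{l+2}]$. The *extension* of a window $[t',t'']$ is $[t',2t''-t']$. All lifetimes end before $N$, and two further facts hold.

- **(T1)** The extended windows of a node and of its parent are disjoint, and both lie in the lifetime of the node. Indeed, the parent's $\tau$ exceeds $\tau_\nu$ by $0$ or $4^{l+1}$.
- **(T2)** The lifetimes of distinct nodes with the same level $l$ and the same parity are at least $4^{l+q}$ apart. Indeed, their values of $\tau$ differ by a nonzero multiple of $4^{q(\lfloor l/q\rfloor+2)}\ge4^{l+q+1}$.

*The block.* Arrange the pairs $(j,l)$ as the vertices of a $\sqrt m\times\sqrt m(R+1)$ grid, with $(j,0),\dots,(j,R)$ consecutive in a row. Vertex $(j,l)$ carries a latent $u_{j,l}$, an *input* register $(j,l,*)$, and *accumulator* registers $(j,l,0)$ and $(j,l,1)$. We omit $(j,R,1)$. We write $(j,\nu)$ for the accumulator with the level and parity of $\nu$.

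We add the following sensors, each with its own private term:

- *edges* $u_v-u_{v'}$, one for each pair of adjacent vertices;
- *input links* $\zeta_{k,l,*}-2\zeta_{k,l-1,*}$, for $l\ge1$;
- *sum links* $\zeta_{j,\nu}-2\sum_{\nu'}\zeta_{j,\nu'}$, the sum being over the children of $\nu$, with one sensor for each $j$, each level $l\ge1$ and each parity;
- *sources* $m^{-1/2}\zeta_{k,0,*}-u_{k,0}$;
- *switches* $\zeta_{j,0,b}\pm u_{j,0}$, for $b=0,1$.

Each vertex needs at most $16$ sensors, which we place in a $4\times4$ patch of $\mathbb Z^2$. The covariance then has bounded entries and bounded range. There are $J\gtrsim M/(mR)$ blocks, so $Jm^2/8\gtrsim Mm/\log^2\kappa$.

*The schedule.* It is the union of three kinds of operations. Edges, links, sources and switches are sampled at both ends of the stated interval.

1. For each $k$ and $l\ge1$, over $[\tau_k+4^l,\tau_k+2\cdot4^l]$, read $(k,l,*)$ and $(k,l-1,*)$, and sample their link.
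2. For each $j$ and each node $\nu$ of level $l\ge1$, over the window of $\nu$, read $(j,\nu)$ and $(j,\nu')$ for each child $\nu'$, and sample their link.
3. For each node $\nu=\{k\}$ of level $0$, over $[\tau_k+1,\tau_k+2]$, read $(k,0,*)$ and all $(j,\nu)$. Sample all edges, source $k$, and the switches $\zeta_{j,\nu}-X_{jk}u_{j,0}$.

At time $N$, sample everything except the $\mathsf A$-sensors of the accumulators. The targets are the sensors $\mathsf A_{j,R,0}$.

*The optimal error.* For $\nu$ of level $l$, define
$$Y_{k,l}=2^{-l}D_{k,l,*}(\tau_k+2\cdot4^l),\qquad Y'_{j,\nu}=2^{-l}D_{j,\nu}(\tau_\nu+2\cdot4^l).$$
In operations 1 and 2, combine the reads (4) with the coefficients of the link, subtract the increment of the link, and multiply by $2^{-l}$. All terms $\Delta\zeta$ cancel. We obtain
$$Y_{k,l}-Y_{k,l-1}\qquad\text{and}\qquad Y'_{j,\nu}-\sum_{\nu'}Y'_{j,\nu'} \tag{6}$$
with errors of weight $O(1)$. Indeed, each error consists of $O(4^l)$ unit increments and noise samples, with coefficients $O(2^{-l})$. The samples at time $N$ likewise give $Y_{k,R}$ with an error of weight $O(1)$. Each private term and noise sample enters at most two relations of an input chain. Summing along the chain gives $Y_{k,0}$ with an error of weight $O(R)$.

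For operation 3, note that any two vertices of the grid are joined by a unit flow with squared norm $O(R)$. To see this, recall that effective resistances in an $s\times s$ grid are $O(\log 2s)$ [19, Chapter 2]. By averaging flows, each endpoint can be spread uniformly over a $\sqrt m\times\sqrt m$ square containing it, with squared norm $O(\log m)$. Transport along the rows between the two squares has squared norm at most $R+1$.

Such a flow expresses $u_{j,0}-u_{k,0}$ as a combination of edge differences. Moreover,
$$\zeta_{j,\nu}-\frac{X_{jk}}{\sqrt m}\zeta_{k,0,*}=(\zeta_{j,\nu}-X_{jk}u_{j,0})-X_{jk}\Big(\frac{\zeta_{k,0,*}}{\sqrt m}-u_{k,0}\Big)+X_{jk}(u_{j,0}-u_{k,0}).$$
Using the increments of the switch, the source and the edges, operation 3 therefore yields
$$Y'_{j,\nu}-m^{-1/2}X_{jk}Y_{k,0} \tag{7}$$
with an error of weight $O(R)$.

Fix $j$ and a node $\nu$. Sum the second relation in (6), and relation (7), over $\nu$ and its descendants. There are at most $mR$ terms of the first kind and $m$ of the second. By (T1) and (T2), each unit increment or noise sample occurs in at most two of them. The total error therefore has weight $O(mR)$. By Cauchy–Schwarz, substituting the estimates of the $Y_{k,0}$ adds another error of weight $O(mR)$.

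Thus every $Y'_{j,\nu}$ is known with error variance $O(mR\mu)$. A content drifts with variance $O(N\mu)$ until time $N$, when all $\mathsf B$-sensors are sampled. Each of the $O(JmR)$ unsampled sensors can therefore be estimated with error variance $O(mR\,4^R\mu)$. For every choice of the matrices $X$,
$$\operatorname{tr}\Sigma^{\mathbf f}(N)\lesssim Jm^2R^2\,4^R\mu. \tag{8}$$

*The shift.* It has four parts.

- Shift the content of $(k,l,*)$ by $2^{l-R}g_k$ at all times.
- During the lifetime of a node $\nu$ of level $l$, shift the content of $(j,\nu)$ by
$$w_{j,\nu}=2^{l-R}m^{-1/2}\sum_{k\in\nu}X_{jk}g_k .$$
 Interpolate linearly between successive lifetimes of an accumulator. Keep its shift constant before the first lifetime and after the last.
- For each read of a register $p$ over $[t',t'']$, shift $\zeta_p$ by the tent function on $[t',2t''-t']$ whose value at $t''$ is opposite to the shift of $D_p$.
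- At the single instant $\tau_k+2$, shift every $u_v$ by $-2^{-R}m^{-1/2}g_k$.

The tents on one register have disjoint supports. For inputs this is immediate, and for accumulators it follows from (T1) and (T2). So the reads are unchanged.

The sampled links are unchanged, because input shifts double from one level to the next and $w_{j,\nu}=2\sum_{\nu'}w_{j,\nu'}$. The edges are unchanged, because the shift of $u$ is constant in space. In each sampled source and switch, the shift of $u$ cancels that of $\zeta$.

At time $N$, the only sampled sensors that move are the $\mathsf A_{k,l,*}$, which move by $2^{l-R}g_k$. The targets move by $Xg/\sqrt m$. This verifies conditions 1–3 of Lemma 12.

*The energy.* At level $l$, the bound on $\|X\|$ gives $\sum_{j,\nu}w_{j,\nu}^2\lesssim4^{l-R}|g|^2$. The inputs obey the same bound. We apply (3) to each part of the shift.

- The initial values of the contents contribute $\lesssim\varepsilon^{-2}|g|^2$.
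- By (T2), the interpolations contribute $\lesssim\varepsilon^{-2}\theta\sum_l4^{l-R}4^{-l-q}|g|^2$.
- The tents at level $l$ have half-width at least $4^l$, and there are at most two for each $w_{j,\nu}$ and each input. They contribute $\lesssim\theta R\,4^{-R}|g|^2$.
- The $m(R+1)$ latents $u_v$ contribute $\lesssim\theta R\,4^{-R}|g|^2$.

Since $\varepsilon^{-2}\le\kappa\le4^q$ and $\theta\ge\kappa4^R$, condition 4 holds with $E\lesssim\theta R\,4^{-R}$. Lemma 12 and (8) give
$$\rho\ \gtrsim\ \frac{Jm\,4^R/(\theta R)}{Jm^2R^2\,4^R\mu}=\frac1{mR^3\varepsilon^2}\ \gtrsim\ \frac{\kappa}{m\log^6\kappa}. \qquad ∎$$

### A.5 Proof of Proposition 9

Let $a=e^{-1/\theta}$, and let $C_S$ be the matrix selecting the locations in $S$. The filtered and predicted covariances of $\mathbf f$ are given by
$$U_S(P)=(P^{-1}+\sigma^{-2}C_S^TC_S)^{-1},\qquad \Psi_S(P)=a^2U_S(P)+(1-a^2)K .$$
Let $\mathcal R$ be the set of matrices obtained from $K$ by finitely many maps $\Psi_S$. Its elements satisfy $\lambda I\preceq P\preceq K\preceq MI$, where $\lambda=(1-a^2)/\kappa\ge1/(2\kappa\theta)$. They also satisfy $U_S(P)\preceq\Psi_S(P)$. Hence, for $P,P'\in\mathcal R$ and $\beta\ge0$,
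$$P\preceq(1+\beta)P'\ \Longrightarrow\ U_S(P)\preceq(1+\beta)U_S(P'),\quad \Psi_S(P)\preceq(1+a^2\beta)\Psi_S(P'). \tag{9}$$

*Step 1: spatial decay.* We show that, for some $\gamma\gtrsim\kappa^{-1/2}$, all $P\in\mathcal R$ satisfy
$$|P_{ij}|\lesssim(1+\theta\sigma^{-2})\,e^{-\gamma|x_i-x_j|}. \tag{10}$$
The batch GP formula reads $P_{ij}=K_{ij}-k_i^T(\Gamma+\sigma^2I)^{-1}k_j$. Here $\Gamma$ is the covariance of the sampled field values, and $k_i$ is their covariance with the current value at $x_i$.

Choose a linear functional $\phi$ of norm one with $\phi(x_i-x_j)=|x_i-x_j|$. Let $K^\gamma$ have entries $K_{i'j'}\cosh(\gamma\phi(x_{i'}-x_{j'}))$. For $\gamma\le\alpha/2$, summing along rows gives
$$\|K^\gamma-K\|\le\sum_{x\in\mathbb Z^d}e^{-\alpha|x|}(\cosh(\gamma|x|)-1)\lesssim\gamma^2 .$$
Thus $K^\gamma\succeq0$ when $\gamma$ is a small multiple of $\kappa^{-1/2}$.

Let $D$ be diagonal, with entry $e^{\gamma\phi(x)}$ for a sample taken at $x$. The symmetric part of $D\Gamma D^{-1}$ is a Gram matrix of the separable kernel $K^\gamma h$, so it is positive semidefinite. Therefore $\|D(\Gamma+\sigma^2I)^{-1}D^{-1}\|\le\sigma^{-2}$. Summing over space and time also gives
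$$|D^{-1}k_i|\lesssim\sqrt\theta\,e^{-\gamma\phi(x_i)},\qquad |Dk_j|\lesssim\sqrt\theta\,e^{\gamma\phi(x_j)}.$$
These three bounds prove (10).

*Step 2: a finite set of covariances.* Put $\beta=\eta/8$ and $\delta=(1-a^2)\beta/2$. We partition $\mathcal R$ into classes of diameter at most $\delta\lambda$ in operator norm, in either of two ways.

- Classify by the entries, rounded to the nearest multiple of $\delta\lambda/M$. This takes $O(M^2\Lambda)$ bits. By (10), only entries with $|x_i-x_j|\lesssim\sqrt\kappa\,\Lambda$ can round to a nonzero value. So $O(M\Lambda(\sqrt\kappa\,\Lambda)^d)$ bits also suffice.
- Fix a generating schedule for each element, and classify by its last $q$ sampling sets, or by all of them if there are fewer. Any $P,P'\in\mathcal R$ satisfy $P\preceq(M/\lambda)P'$. By (9), a class has diameter at most $a^{2q}M^2/\lambda$. So $q=O(\theta\Lambda)$ suffices, which takes $O(M\theta\Lambda)$ bits.

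Use the cheaper partition and fix a representative of each class. Set $\tilde P_1=K$, and let $\tilde P_{k+1}$ be the representative of the class of $\Psi_{\mathcal M(k)}(\tilde P_k)$. Each of these last two matrices is at most $1+\delta$ times the other.

*Step 3: the error with an unrounded mean.* Let $L_k$ be the Kalman gain computed from $\tilde P_k$, and abbreviate $C_k=C_{\mathcal M(k)}$ and $U_k=U_{\mathcal M(k)}$. Consider the linear predictor
$$\bar z_1=0,\qquad \bar z_{k+1}=\Phi_k\bar z_k+aL_k\mathbf y(k),\qquad \Phi_k=a(I-L_kC_k).$$
Let $E_k$ be its error covariance, and let $P_k$ be the optimal one. We claim that
$$\tilde P_k\preceq(1+\beta)P_k,\qquad E_k\preceq(1+\beta)\tilde P_k .$$
The first inequality follows by induction from (9), since $(1+\delta)(1+a^2\beta)\le1+\beta$. If the second holds at time $k$, the filtered error covariance satisfies
$$(I-L_kC_k)E_k(I-L_kC_k)^T+\sigma^2L_kL_k^T\preceq(1+\beta)U_k(\tilde P_k)\preceq(1+\beta)^2\Sigma^{\mathbf f}(k). \tag{11}$$
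Prediction then gives $E_{k+1}\preceq(1+a^2\beta)\Psi_{\mathcal M(k)}(\tilde P_k)\preceq(1+\beta)\tilde P_{k+1}$, which proves the claim.

*Step 4: rounding the mean.* Let $|x|_k=|\tilde P_k^{-1/2}x|$. We have
$$\Phi_k\tilde P_k\Phi_k^T\preceq a^2U_k(\tilde P_k)\preceq a^2(1+\delta)\tilde P_{k+1},$$
and $\delta\le1/\theta$. Hence $|\Phi_kx|_{k+1}\le e^{-1/(2\theta)}|x|_k$.

The stored mean $\tilde z_k$ follows the recursion of $\bar z_k$, with two extra operations after each step. It is projected onto the cube $[-b,b]^M$ in the norm $|\cdot|_{k+1}$, and then rounded to multiples of $1/b$. The projection is nonexpansive, and the Euclidean distance from a point $x$ to the cube is at most $|x|^2/b$. Therefore
$$|\tilde z_{k+1}-\bar z_{k+1}|_{k+1}\le e^{-1/(2\theta)}|\tilde z_k-\bar z_k|_k+\frac{\sqrt M+|\bar z_{k+1}|^2}{b\sqrt\lambda}.$$
The vector $\bar z_k$ is a centred Gaussian with $\mathbb E|\bar z_k|^2\le2\operatorname{tr}K+2\operatorname{tr}E_k\le6M$, so $\mathbb E|\bar z_k|^4\lesssim M^2$. Taking $b$ to be a large constant times $M\theta/(\beta\sqrt\lambda)$ gives $\mathbb E|\tilde z_k-\bar z_k|_k^2\le\beta^2$ for all $k$. Storing $\tilde z_k$ takes $O(M\Lambda)$ bits.

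The filter outputs $(I-L_kC_k)\tilde z_k+L_k\mathbf y(k)$. Since $xx^T\preceq|x|_k^2\tilde P_k$, its difference from the unrounded output has second moment matrix at most
$$\beta^2U_k(\tilde P_k)\preceq\beta^2(1+\beta)\Sigma^{\mathbf f}(k).$$
Combining this with (11), by the triangle inequality in $L^2$ in each direction, we obtain
$$\mathbb E[\mathbf e(k)\mathbf e(k)^T]\preceq(1+3\beta)^2\,\Sigma^{\mathbf f}(k)\preceq(1+\eta)\,\Sigma^{\mathbf f}(k). \qquad ∎$$
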